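# One Inclusion Suffices: A Simple Proof for Generalized Incremental Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental pruning performs exact dynamic-programming updates for partially observable Markov decision processes (POMDPs) by testing candidate vectors against small comparison sets. Cassandra, Littman, and Zhang (1997) showed that every comparison set meeting two conditions yields a correct algorithm. This paper derives their result from a single inclusion between cross sums, with no case analysis. It also gives self-contained proofs of the resulting cost bounds and corrects some details of the original statements.

## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes an agent that acts without seeing which of a finite set of states $\mathcal S$ it occupies. After each action, the agent receives an observation from a finite set $\mathcal Z$. Its knowledge is summarized by an *information state* $x$, a probability distribution on $\mathcal S$. Finite-horizon value functions are maxima of finitely many linear functions of $x$ (Smallwood & Sondik 1973), and exact algorithms spend much of their effort deciding which linear functions to keep.

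The incremental pruning method of Zhang and Liu (1996) makes these decisions one observation at a time. Cassandra, Littman, and Zhang (1997), hereafter CLZ, extended it to a family of algorithms that includes the restricted region algorithm (RR). Their main result, Lemma 1 of their paper, justifies the whole family. Its proof fixes an information state, distinguishes three cases for each vector accepted so far, and works through one case by a chain of inequalities. Zhang and Lee (1998) and Feng and Zilberstein (2004) later explained particular members of the family by intersecting witness regions, but did not treat arbitrary comparison sets.[^1]

Here I observe that the hypothesis of the CLZ lemma places one cross sum inside another, and that the conclusion follows by taking maxima on both sides. Swapping summands is already implicit in the CLZ argument, and the additivity of maxima is classical. The simplification is to make the swap once, for sets, before choosing an information state. The proof appears in Section 5 and uses only definitions and Equation 2. The remaining sections supply what is needed to pass from the lemma to the correctness and cost of the algorithms.

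[^1]: The dissertation of Cassandra (1998) also studies these algorithms. I have not been able to compare its proofs with the one given here.

## 2 DP UPDATES

All sets of vectors in this paper are finite subsets of $\mathbb R^{\mathcal S}$. The states are numbered $1,\dots,n$, and $e_s$ is the unit vector for state $s$. A set $A$ represents the value function

$$V_A(x)=\max_{\alpha\in A}x\cdot\alpha, \tag{1}$$

with $V_\emptyset=-\infty$. The *cross sum* $A\oplus B$ is the set of all $\alpha+\beta$ with $\alpha\in A$ and $\beta\in B$. Enlarging a set cannot lower a maximum, and the two terms of $x\cdot\alpha+x\cdot\beta$ can be maximized separately. Thus

$$A\subseteq B\ \Rightarrow\ V_A\le V_B,\qquad\quad V_{A\oplus B}=V_A+V_B. \tag{2}$$

These are the usual rules for support functions (Rockafellar 1970).

A dynamic-programming (DP) update forms, for each action $a$ and observation $z$, a nonempty set $S_z^a$ with $\mathrm{purge}(S^a_z)=S^a_z$. Here purge, defined in the next section, deletes unnecessary vectors. The expensive step of the update, and the subject of the CLZ results, is to compute

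$$S^a=\mathrm{purge}\Big(\bigoplus_{z\in\mathcal Z}S_z^a\Big). \tag{3}$$

The proofs use nothing else about the sets $S_z^a$.

## 3 PURGING SETS OF VECTORS

The *witness region* of a vector $\phi$ against a set $F$ is the set of information states

$$R(\phi,F)=\{x\mid x\cdot\phi>V_{F\setminus\{\phi\}}(x)\}, \tag{4}$$

and $\mathrm{purge}(F)$ consists of the $\phi\in F$ with $R(\phi,F)\ne\emptyset$.

Following Littman, Cassandra, and Kaelbling (1996), ties are broken lexicographically. For nonempty $F$, let $\mathrm{best}(x,F)$ be the $\phi\in F$ whose list $(x\cdot\phi,\phi(1),\dots,\phi(n))$ is lexicographically largest. The purpose of this rule is the known identity

$$\mathrm{purge}(F)=\{\mathrm{best}(x,F)\mid x\text{ an information state}\}. \tag{5}$$

To check it, note that a vector of $F$ is best at every point of its witness region. Conversely, let $\omega=\mathrm{best}(x,F)$ and $y=x+\sum_s\epsilon^se_s$. For every other $\phi\in F$, the product $y\cdot(\omega-\phi)$ is a polynomial in $\epsilon$ whose lowest nonzero coefficient is positive. For small $\epsilon>0$, normalizing $y$ therefore gives a point of $R(\omega,F)$.

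Figure 1 shows the filtering procedure, with the choice of comparison set $D$ left open.[^2] Taking $D=W$ gives Lark's algorithm (White 1991). The call DOMINATE$(\phi,D)$ solves one linear program: it maximizes $\delta$ over information states $x$ subject to $x\cdot\phi\ge\delta+x\cdot d$ for all $d\in D$. If the optimum is positive, it returns the optimal $x$, which lies in $R(\phi,D)$. Otherwise that region is empty, and it returns $\bot$.

```
FILTER(F)
1  W ← { best(e_s, F) | s a state }
2  U ← F \ W
3  while U ≠ ∅
4     choose φ ∈ U and a comparison set D
5     x ← DOMINATE(φ, D)
6     if x = ⊥ then delete φ from U
7     else move best(x, U) from U to W
8  return W
```

Figure 1: Filtering. The set $W$ holds accepted vectors and $U$ holds undecided ones.

[^2]: Line 1 takes every maximum over all of $F$. The CLZ pseudocode deletes each winner before examining the next state, which would wrongly accept both vectors of $\{(1,1),(0,0)\}$.

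## 4 INCREMENTAL PRUNING

Let $\mathcal Z=\{z_1,\dots,z_k\}$. Incremental pruning evaluates Equation 3 as in Figure 2.

```
INCPRUNE(S^a_{z_1}, ..., S^a_{z_k})
1  A ← S^a_{z_1}
2  for i ← 2 to k
3     B ← S^a_{z_i}
4     A ← FILTER(A ⊕ B)
5  return A
```

Figure 2: Purging after each cross sum.

For fixed $x$, the order that defines best is total and is preserved by adding the same vector to both sides. Replacing either summand of $\alpha+\beta$ by a better one thus gives a strictly better sum, so

$$\mathrm{best}(x,A\oplus B)=\mathrm{best}(x,A)+\mathrm{best}(x,B), \tag{6}$$

and no other pair in $A\times B$ has this sum. This is a form of the familiar unique decomposition of the vertices of a Minkowski sum (see Fukuda 2004).

Equation 5 gives $\mathrm{best}(x,\mathrm{purge}(A))=\mathrm{best}(x,A)$, and then Equations 5 and 6 give

$$\mathrm{purge}(\mathrm{purge}(A)\oplus B)=\mathrm{purge}(A\oplus B). \tag{7}$$

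They also show that taking the first summand is a well-defined map from $\mathrm{purge}(A\oplus B)$ onto $\mathrm{purge}(A)$, and likewise for the second summand and $\mathrm{purge}(B)$. Hence, provided FILTER is correct, INCPRUNE returns $S^a$ and every call satisfies

$$\max(|A|,|B|)\le|\mathrm{purge}(A\oplus B)|\le|S^a|. \tag{8}$$

## 5 GENERAL COMPARISON SETS

Let $F=A\oplus B$ and $W\subseteq F$, and let $\phi=\alpha+\beta\notin W$, where $\alpha\in A$ and $\beta\in B$. Call a comparison set $D$ *admissible* if it has these properties:

1. $D\subseteq F\setminus\{\phi\}$.
2. Each vector of $W$ can be written as $\alpha_1+\beta_1$, with $\alpha_1\in A$ and $\beta_1\in B$, so that $D$ contains at least one of $\alpha_1+\beta_1$, $\alpha_1+\beta$, and $\alpha+\beta_1$.

These are the CLZ conditions, placed on the set that is actually passed to DOMINATE (their $D\setminus\{\phi\}$). Section 6 shows that their lemma is false if $\phi$ itself is allowed to satisfy the second condition.

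**Lemma 1** *Let $D$ be admissible. If $R(\phi,D)$ is empty, then so is $R(\phi,F)$. If $x\in R(\phi,D)$, then every $\omega\in F$ maximizing $x\cdot\omega$ satisfies $\omega\notin W$ and $x\in R(\omega,W)$.*

**Proof**: Property 1 gives $R(\phi,F)\subseteq R(\phi,D)$, which is the first claim. For the second, write a vector of $W$ as in property 2 and add $\phi$:

$$(\alpha+\beta)+(\alpha_1+\beta_1)=(\alpha_1+\beta)+(\alpha+\beta_1).$$

All four vectors in parentheses belong to $F$, and one belongs to $D$. Therefore

$$\{\phi\}\oplus W\ \subseteq\ D\oplus F, \tag{9}$$

and Equation 2 gives

$$x\cdot\phi+V_W(x)\ \le\ V_D(x)+V_F(x). \tag{10}$$

So $x\cdot\phi>V_D(x)$ implies $V_F(x)>V_W(x)$, which is the second claim. □

If $W$ is empty, the second claim is trivial. Otherwise $D$ is nonempty too, and all terms in Equation 10 are finite.

The lemma covers the five comparison sets that CLZ propose. The choice $D=W$ is plainly admissible and gives the algorithm called IP. Two others are

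$$D_1=\Big((\{\alpha\}\oplus B)\cup\big(W\cap(A\oplus\{\beta\})\big)\Big)\setminus\{\phi\}, \tag{11}$$

$$D_2=\Big((A\oplus\{\beta\})\cup\big(W\cap(\{\alpha\}\oplus B)\big)\Big)\setminus\{\phi\}. \tag{12}$$

Given $\alpha_1+\beta_1\in W$, the set $D_1$ contains that vector if $\beta_1=\beta$ and contains $\alpha+\beta_1$ otherwise. So $D_1$ is admissible, as are $D_2$ (by symmetry) and the larger sets $D_1\cup D_2$ and $F\setminus\{\phi\}$. The RR algorithm, as listed in Figure 4 of CLZ, uses $D_1$ when $|B|<|A|$ and $D_2$ otherwise.

### 5.1 CORRECTNESS AND COMPLEXITY

Write $N=|S^a|$ and $n_z=|S_z^a|$. As in CLZ, nonnegativity constraints are not counted, so a call to DOMINATE has $|D|+1$ constraints.

**Theorem 1** *With any admissible comparison sets,* FILTER$(A\oplus B)$ *returns $\mathrm{purge}(A\oplus B)$, and* INCPRUNE *returns $S^a$ after solving at most $L=\sum_z(Nn_z-1)$ linear programs. The total number of constraints is at most $(N+1)L$ for IP and at most*

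$$N\sum_zn_z^2+2N^2|\mathcal Z| \tag{13}$$

*for RR. The last bound also holds whenever $|D|\le|D_1|$ at every step.*

**Proof**: FILTER maintains $W\subseteq\mathrm{purge}(F)\subseteq W\cup U$. This holds initially by Equation 5. Line 6 preserves it by the first claim of Lemma 1. At line 7, the vector $\mathrm{best}(x,F)$ is in $\mathrm{purge}(F)$ by Equation 5 and outside $W$ by the second claim. It therefore lies in $U$ and is the vector moved. Each iteration shrinks $U$, so the loop ends with $W=\mathrm{purge}(F)$. By Section 4, INCPRUNE is correct and Equation 8 holds.

The call with $B=S^a_z$ takes at most $|A||B|-1\le Nn_z-1$ iterations, which gives the bound $L$. In IP, each iteration uses $|W|+1\le N+1$ constraints.

Now consider a call in which $|D|\le|D_1|$ throughout. Let $w(\beta)$ count the vectors of $\mathrm{purge}(F)$ whose second summand is $\beta$. Summands are unique, so $\sum_\beta w(\beta)\le N$. Testing $\alpha+\beta$ takes at most $|B|+w(\beta)$ constraints, and these add up as follows:

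- The terms $|B|$ total at most $|A||B|^2\le N|B|^2$.
- Each pair $(\alpha,\beta)$ reaches line 6 at most once, so the terms $w(\beta)$ from these iterations total at most $|A|\sum_\beta w(\beta)\le N^2$.
- Line 7 is reached at most $N$ times, so the remaining terms total at most $N^2$.

The call thus uses at most $N|B|^2+2N^2$ constraints. By symmetry, a call using $D_2$ needs at most $N|A|^2+2N^2$, and RR makes such a call only when $|A|\le|B|$. Summing over the calls gives Equation 13. □

These bounds imply the CLZ estimates of $O(N\sum_zn_z)$ linear programs, $O(N^2\sum_zn_z)$ constraints for IP, and $O(N\sum_zn_z^2+N^2|\mathcal Z|)$ constraints for RR. Equation 13 also applies to their variation that selects the smallest of $W$, $D_1$, and $D_2$.

## 6 EXAMPLES

Two examples account for the differences between the statements above and the original wording.

The first concerns admissibility. Take $A=\{(0,0)\}$, $B=\{(3,0),(0,3),(2,2)\}$, $W=\{(3,0),(0,3)\}$, and $\phi=(2,2)$. Because $\alpha_1+\beta$ always equals $\phi$, the set $\{\phi\}$ meets the conditions as CLZ print them. Deleting $\phi$ leaves nothing to compare against, so $x=(1,0)$ passes the test. Yet no vector outside $W$ beats $W$ at $x$. Property 2 must therefore be checked after $\phi$ is deleted, as the original proof tacitly assumes.

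The second concerns cost. Let $P=\{(t,-t^2)\mid t=1,\dots,m\}$. Each $(t,-t^2)$ is the unique maximizer in direction $(2t,1)$, so $P=\mathrm{purge}(P)$. In four dimensions, take the input sets[^3]

$$S_1=P\times\{(0,0)\},\qquad S_2=\{(0,0)\}\times P,\qquad S_3=\{m\alpha\mid\alpha\in S_1\}.$$

The directions $(2t,1,2u,1)$ show that all $m^2$ vectors of $S_1\oplus S_2$ survive purging. Since $\mathrm{best}(x,S_3)=m\,\mathrm{best}(x,S_1)$, Equations 5 and 6 give $N=m^2$. The numbers $t+mt'$ with $1\le t,t'\le m$ are distinct, so the last call filters $m^3$ vectors and solves at least $m^3-4$ linear programs.

Here $N\sum_zn_z=3m^3$, so the bound on linear programs is tight up to a constant factor. This gives the $\Theta(N\sum_zn_z)$ of CLZ in the worst-case sense. It is not tight on every input: $S_1$ and $S_2$ alone need at most $m^2$ linear programs, while $N\sum_zn_z=2m^3$.

With $D_2$, each linear program in the last call has at least $m^2$ constraints. The total is $\Omega(m^5)$, whereas Equation 13 is $O(m^4)$. CLZ remark that exclusive use of either restricted set achieves the RR bound. For $D_2$, this is true only after exchanging the roles of $A$ and $B$ in Figure 2.

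[^3]: Up to scaling and repeated coordinates, these sets arise in a POMDP. Use states $(s,z)\in\{1,\dots,4\}\times\{1,2,3\}$, zero rewards, a positive discount rate, and one action that keeps $s$, redraws $z$ uniformly, and reveals $z$. Then update the value function represented by $S_1\times S_2\times S_3$.

## 7 DISCUSSION & CONCLUSIONS

The original proof of Lemma 1 was already short. The proof given here replaces its three cases and its chain of inequalities by one inclusion, Equation 9, which does not involve information states. Two further facts can be read from it.

First, Equation 10 is quantitative. If DOMINATE returns $x$ with margin $\delta>0$, then the vector accepted in that iteration raises $V_W(x)$ by at least $\delta$.

Second, the correctness of FILTER uses only $D\subseteq F\setminus\{\phi\}$ and Equation 9, so $F$ need not be a cross sum of two sets. For arbitrary $F$, the choice $D=W$ satisfies both conditions, which proves Lark's algorithm correct. For a cross sum of many sets, it is enough that $D\subseteq F\setminus\{\phi\}$ contain, for each $\omega\in W$, a vector that takes each summand from either $\phi$ or $\omega$. The unused summands then form the required member of $F$.
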